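\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Exact Tests of Independent Component Analysis Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
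\maketitle

\begin{abstract}
Because the mixing matrix is unknown, specification tests for Independent Component Analysis (ICA) are calibrated asymptotically or by resampling estimated sources. I determine what can be tested exactly, that is, with a rejection probability equal to the nominal level under every ICA system. Call a distribution coprime if a linear map splits it into independent blocks whose dimensions have greatest common divisor one. I construct a test from empirical characteristic functions whose null distribution is exactly binomial in every dimension, with no moment, smoothness or identification condition. It is consistent against every distribution that is not coprime. Conversely, every exact test, at every sample size, has power equal to its level against every absolutely continuous coprime distribution. An exact and universally consistent specification test therefore exists with two sensors, and cannot exist with three or more. I draw the consequences for additional shocks, common volatility and zero restrictions in Structural Vector Autoregressions (SVAR).
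\end{abstract}

\section{Introduction}

An ICA system \citep{comon1994} writes $n$ observed sensors as $\eta_t=\Theta\varepsilon_t$, where $\Theta$ is invertible and the $n$ sources in $\varepsilon_t$ are independent. Independence is what identifies $\Theta$, and it is also the contested assumption in applications. In SVAR it fails if there are more shocks than variables, or if the shocks share a volatility factor \citep{montielolea2022}. \medskip

\citet{starck2025} estimates the system from the functional equation of \citet{eriksson2003},
\begin{equation}\label{eq:cf}
\varphi(\vec s)=\prod_j\varphi(\vec sP_j),
\end{equation}
where $\varphi$ is the characteristic function of $\eta_t$ and $P_j=\Theta_{\cdot j}\Theta^{-1}_{j\cdot}$. Following \citet{carrasco2000}, he proposes the minimized criterion as a test of the whole structure, with normal critical values. Other tests are due to \citet{matteson2017}, \citet{amengual2022}, \citet{davis2023}, \citet{schkoda2023} and \citet{liu2026}, and they too rest on large-sample approximations. This matters because approximations in ICA deteriorate when the sources are close to normal \citep{hoesch2024}. The closest work is that of \citet{hallin2024}, who seek a test that is both exactly distribution-free and consistent against all alternatives, and who permute estimated sources to that end. \medskip

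If $\Theta$ were known, permuting the sources separately over time would give such a test. This paper settles what remains possible when $\Theta$ is unknown. The answer depends only on the ranks of the projections that solve \eqref{eq:cf}. \medskip

First, the mixing matrix can be eliminated exactly. Shifting one source around a cycle of $n$ observations is a linear transformation of the data. The transformation depends on $\Theta$, but its determinant at the first Fourier frequency does not. This yields a statistic that is exactly binomial under every ICA system. The resulting test is consistent unless \eqref{eq:cf} has a solution in complementary projections whose ranks have greatest common divisor one. \medskip

Second, no exact test detects any further absolutely continuous alternative. With three sensors, an exact test cannot detect any dependence between two sources as long as the third is independent of them. With four sensors, a structure made of two dependent pairs can be detected. With five, a structure made of a dependent pair and a dependent triple cannot. In particular, exact size and universal consistency, both of which \citet{hallin2024} state for their test, are incompatible when $n\ge3$. \medskip

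The question belongs to the classical theory of similar tests with nuisance parameters \citep{linnik1968}. The construction is related to the cyclic permutation test of \citet{lei2021}, which removes nuisance coefficients from a fixed-design regression. The impossibility proof turns exactness into differential equations and studies them algebraically. Proofs are in the Appendix.

\section{Exact testing of ICA systems}

\subsection{Splittings}

Throughout, $n\ge2$, $\alpha\in(0,1)$, and $\eta_1,\dots,\eta_T$ are iid with law $F$ on $\R^n$. The argument $\vec s$ is a row vector.

\begin{definition}[Splitting]
A \emph{splitting} of $F$ is a collection of nonzero matrices $P_1,\dots,P_r$ such that $P_jP_k=\mathbf 1_{j=k}P_j$, $\sum_jP_j=I$, and \eqref{eq:cf} holds for all $\vec s$. The law $F$ is an \emph{ICA law} if it has a splitting in which all ranks equal one. It is \emph{coprime} if it has a splitting with
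$\gcd(\rank P_1,\dots,\rank P_r)=1$.
\end{definition}

Equation \eqref{eq:cf} says that $P_1\eta_t,\dots,P_r\eta_t$ are independent, so a splitting is a decomposition into independent subspaces in the sense of \citet{cardoso1998}. Every law has the trivial splitting $P_1=I$. I call $F$ \emph{irreducible} if it has no other. ICA laws are coprime and irreducible laws are not.

\begin{definition}[Exact test]
A test is a measurable function $\psi_T:(\R^n)^T\to[0,1]$, the probability of rejecting given the data. It is \emph{exact} if $\E_F\psi_T=\alpha$ for every ICA law $F$.
\end{definition}

Any statistic whose distribution is the same under all ICA laws produces exact tests.

\subsection{The characterization}

\begin{theorem}[Detectable alternatives]\label{th:main}
\leavevmode
\begin{enumerate}
\item[(i)] There is a sequence of exact tests $\psi_T$ such that $\E_F\psi_T\to1$ for every law $F$ that is not coprime.
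\item[(ii)] For every $T$ and every exact test $\psi_T$, one has $\E_F\psi_T=\alpha$ for every absolutely continuous coprime law $F$.
\end{enumerate}
\end{theorem}

Part (i) follows from Theorems \ref{th:null} and \ref{th:cons}, and part (ii) from Theorem \ref{th:imp}.

\begin{corollary}\label{cor:two}
A sequence of exact tests that is consistent against all non-ICA laws exists if and only if $n=2$.
\end{corollary}

Indeed, for $n=2$ the coprime laws are the ICA laws. For $n\ge3$, the uniform law on the product of a disc and a cube is coprime. It is not an ICA law, since its support is not a parallelepiped.

\section{An exact test}

\subsection{Eliminating $\Theta$}

Group the observations into disjoint \emph{cycles} $X=(X_0,\dots,X_{n-1})$ of $n$ observations each, with indices read modulo $n$. Let $\cG$ be the group of invertible linear maps of the form
\begin{equation}\label{eq:filter}
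(gX)_t=\sum_{h=0}^{n-1}G_hX_{t+h},\qquad \sum_{h=0}^{n-1}G_h=I,
\end{equation}
where the $G_h$ are real $n\times n$ matrices. With $\omega=e^{2\pi i/n}$, set
\[
\delta(g)=\det\Big(\sum_h\omega^hG_h\Big),
\]
so that $\delta(g\tilde g)=\delta(g)\delta(\tilde g)$. \medskip

Given a splitting and integers $k_1,\dots,k_r$, consider the map $(g_*X)_t=\sum_jP_jX_{t+k_j}$. It shifts each independent component by its own amount, so it preserves the law of a cycle. Moreover,
\begin{equation}\label{eq:det}
\delta(g_*)=\omega^{\sum_jk_j\rank P_j}.
\end{equation}
If $F$ is coprime, the $k_j$ can be chosen so that $\delta(g_*)=\omega$. The law of a cycle then has a symmetry whose determinant $\delta$ is known, although the symmetry itself is not.

\subsection{The test and its properties}

Compare two laws $\mu,\nu$ on $(\R^n)^n$ through
\[
d(\mu,\nu)^2=\int|\varphi_\mu-\varphi_\nu|^2\,\mathrm d\Phi
=\iint e^{-\|x-y\|^2/2}(\mu-\nu)(\mathrm dx)(\mu-\nu)(\mathrm dy),
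\]
where $\Phi$ is the standard normal law. This distance metrizes weak convergence. \medskip

Form $B+1$ disjoint batches of $m$ cycles, where $(B+1)mn\le T$, and let $Q_0,\dots,Q_B$ be the empirical laws of the cycles in each batch. For $b=1,\dots,B$ and $u=0,\dots,n-1$, define
\begin{equation}\label{eq:ab}
a_b(u)=\inf\{d(gQ_b,Q_0):g\in\cG,\ \delta(g)=\omega^u\},
\end{equation}
where $gQ_b$ is the image of $Q_b$ under $g$. Let $U_b$ minimize $a_b$, with ties broken uniformly at random. The test statistic is
\[
J=\#\{b:\gcd(U_b,n)>1\},
\]
with $\gcd(0,n)=n$. Let $p_n\in(0,1)$ be the fraction of $u\in\{0,\dots,n-1\}$ with $\gcd(u,n)>1$.

\begin{theorem}[Null distribution]\label{th:null}
If $F$ is coprime, and in particular if it is an ICA law, then $U_1,\dots,U_B$ are independent and uniform on $\{0,\dots,n-1\}$. Hence $J\sim\mathrm{Binomial}(B,p_n)$ for all $m$ and $B$.
\end{theorem}

Let $\psi_T$ be the level-$\alpha$ binomial test that rejects for large $J$, randomized at the critical value. If $T$ is too small to form the batches, set $\psi_T=\alpha$. This test is exact. The sources may be discrete, may have no moments, and may all be normal.

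\begin{theorem}[Consistency]\label{th:cons}
Let $m=m_T\to\infty$ and let $B=B_T$ satisfy $p_n^B\le\alpha$. If $F$ is not coprime, then $\E_F\psi_T\to1$.
\end{theorem}

The number of batches need not grow. At the $5\%$ level, $B=5$ suffices for two sensors and $B=3$ for three. The main step of the proof is a converse to \eqref{eq:det}: when $F$ is not coprime, every symmetry of the form \eqref{eq:filter} comes from a splitting.

\subsection{Implementation}

The distance in \eqref{eq:ab} is a finite sum of Gaussian kernels, but the infimum is a nonconvex problem. Exact pivots are also available in closed form. For a cycle, let $S=\sum_tX_t$ and $Z=\sum_t\omega^{-t}X_t\in\mathbb C^n$. For $n+1$ cycles and any complex-valued weight function $w$, let
\[
\kappa=w(S_1,\dots,S_{n+1})\prod_{a=1}^{n+1}\det(Z_1,\dots,Z_{a-1},Z_{a+1},\dots,Z_{n+1}).
\]
The map $g_*$ leaves the sums unchanged and multiplies each determinant by $\omega$, so it multiplies $\kappa$ by $\omega^{n+1}=\omega$. Under the null, a sum of such terms over a batch is therefore equally likely to lie in each of $n$ equal angular sectors, if zero is assigned at random. I prove consistency only for the version based on \eqref{eq:ab}.

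\section{Undetectable alternatives}

By Theorem \ref{th:null}, the test above has no power against coprime laws. This is unavoidable, even if exactness is required only on a small and regular part of the model.

\begin{theorem}[Impossibility]\label{th:imp}
Let $O$ be an open set of invertible matrices. Suppose that $\E\psi_T=\alpha$ whenever $\eta_t=\Theta\varepsilon_t$, with $\Theta\in O$ and independent sources that have smooth, compactly supported densities.

Let $F$ be absolutely continuous. Suppose that, for some $\Theta_0\in O$, the coordinates of $\Theta_0^{-1}\eta_t$ fall into independent blocks whose sizes have greatest common divisor one. Then $\E_F\psi_T=\alpha$.
\end{theorem}

The null laws in this statement are identified and have all their moments, and $O$ can be an arbitrarily small neighborhood. Neither heavy tails nor nearly singular mixing matrices are responsible. \medskip

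The proof has three parts. Exactness means that $\psi_T-\alpha$ averages to zero over separate permutations of the sources, for each $\Theta\in O$. Differentiating in $\Theta$ and using boundedness, I show that this property passes from blocks of sizes $(a,b,b)$ to blocks of sizes $(a+b,b)$. The Euclidean algorithm then reaches every coprime configuration.

\begin{remark}[The role of boundedness]
The obstruction differs from the one in \citet{shah2020}, where null laws approximate the alternatives. For centered sensors let $\Sigma=\E[\eta\eta']$ and $C_k=\E[\eta_k\eta\eta']$, where $\eta_k$ denotes here the $k$th coordinate. The matrix $C_1\operatorname{adj}(\Sigma)C_2-C_2\operatorname{adj}(\Sigma)C_1$ vanishes under ICA, and is typically nonzero when two sources are dependent. It is a polynomial in moments, so it has an unbiased estimator. Theorem \ref{th:imp} says that no \emph{bounded} statistic has mean zero under the null and nonzero mean at the alternatives it describes.
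\end{remark}

\begin{remark}[Conservative and unbiased tests]
The theorem does not restrict tests whose null rejection probability is only bounded by $\alpha$, or only converges to $\alpha$. It does apply to unbiased tests. A compactly supported ICA law is a total variation limit of non-ICA laws, obtained by mixing in a small uniform mass on a large ball. An unbiased level-$\alpha$ test therefore rejects it with probability exactly $\alpha$. Hence any level-$\alpha$ test with power above $\alpha$ at an absolutely continuous coprime law has power below $\alpha$ at some other alternative.
\end{remark}

\section{Application to SVAR}

\subsection{Additional shocks and common volatility}

In SVAR, $\eta_t$ is the innovation and $\varepsilon_t$ contains the structural shocks. The two concerns mentioned in the introduction are exactly testable when they involve the whole system.

\begin{proposition}\label{pr:ex}
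The law of $\eta_t$ is irreducible, so that Theorem \ref{th:cons} applies, in each of the following cases.
\begin{enumerate}
\item[(i)] $\eta_t=\sum_{k=1}^qa_k\varepsilon_{kt}$, with $q>n$ independent, nondegenerate, non-normal shocks, and any $n$ of the vectors $a_k$ are linearly independent.
\item[(ii)] $\eta_t=v_t\Theta\varepsilon_t$, where the shocks are independent and standardized with finite nonnegative excess kurtosis, and $v_t>0$ is a nondegenerate scalar, independent of $\varepsilon_t$, with finite fourth moment.
\end{enumerate}
\end{proposition}

By contrast, take a three-variable system with a density, in which two shocks share a volatility factor and the third is independent of them. No exact test detects this. \medskip

The impossibility extends to autoregressions with unknown lag coefficients, which contain iid data as a special case. The positive results require observed innovations. I do not claim exactness when residuals are used in their place.

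\subsection{Zero restrictions}

The obstruction does not arise for restrictions on a single coefficient. Given a row vector $\ell$, consider the hypothesis that $\ell\Theta_{\cdot j}=0$ for some $j$. With $\ell=(1,-c,0,\dots,0)$, it says that some shock moves the first variable $c$ times as much as the second. \citet{drautzburg2023} and \citet{hoesch2024} give asymptotically valid procedures for such quantities under weak identification. \medskip

Form $B$ batches of $m$ disjoint pairs of observations. Let $S_a$ and $D_a$ be the sum and the difference of pair $a$. For a measurable $f:\R^n\to\R^n$, set
\[
\Delta_b(\ell)=\det\Big(\frac1m\sum_{a\in\text{batch }b}(\ell D_a)\,D_af(S_a)'\Big).
\]

\begin{proposition}\label{pr:zero}
Let $F$ be an ICA law.
\begin{enumerate}
\item[(i)] If $\ell\Theta_{\cdot j}=0$ for some $j$, the signs of $\Delta_1(\ell),\dots,\Delta_B(\ell)$, with zeros signed at random, are independent fair coins.
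\item[(ii)] Suppose the sources have finite positive variances and at most one is normal. If the entries of $f$ are sines and cosines at suitable frequencies, which may depend on $F$, then $\Delta_b(\ell)\to^pC\prod_j\ell\Theta_{\cdot j}$ as $m\to\infty$, with $C\ne0$.
\end{enumerate}
\end{proposition}

Inverting the randomized sign test gives a confidence set that covers each well-defined ratio $\Theta_{1j}/\Theta_{2j}$ with probability exactly $1-\alpha$. The other entries of $\Theta$ are never estimated.

\appendix
\section*{Appendix A: proofs}
\setcounter{section}{1}
\setcounter{theorem}{0}

\subsection{Theorem \ref{th:null} (Null distribution)}

\begin{proof}
The infimum in \eqref{eq:ab} can be taken over a countable dense set, so it is measurable. By B\'ezout's identity and \eqref{eq:det}, some $g_*\in\cG$ with $\delta(g_*)=\omega$ preserves the law of a cycle. Applying $g_*$ to every cycle of batch $b$ preserves the law of that batch and replaces $a_b(u)$ by $a_b(u+1)$. Given batch $0$, the variables $U_b$ and $U_b-1$ (modulo $n$) thus have the same law, which must be uniform. The $U_b$ are also independent given batch $0$.
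\end{proof}

\subsection{Theorem \ref{th:cons} (Consistency)}

Call a law \emph{full} if no affine hyperplane carries it. A law on $\R^n$ that is not full has a splitting with ranks $1$ and $n-1$. So if $F$ is not coprime, then $F$ and the law $Q=F^{\otimes n}$ of a cycle are full. \medskip

I use convergence of types \citep{billingsley1966}: if $\mu$ is full, $\mu_k\to\mu$ weakly, and $g_k\mu_k\to\mu$ weakly for linear maps $g_k$, then $(g_k)$ is bounded and its limit points are invertible and preserve $\mu$. To see this, note that if $\|g_k\|\to\infty$ along a subsequence, then $\mu$ is carried by the kernel of a limit of $g_k/\|g_k\|$. Invertibility also follows from fullness. In particular, the linear maps that preserve a full law form a compact group. \medskip

The next proof combines three devices from the ICA literature: symmetrization \citep{oja2006}, Gaussian damping \citep{anderson2015}, and Hessians of the cumulant generating function \citep{yeredor2000}.

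\begin{lemma}\label{le:sym}
If $F$ is not coprime and $g\in\cG$ preserves $Q$, then the nonzero matrices among $G_0,\dots,G_{n-1}$ form a splitting of $F$.
\end{lemma}

\begin{proof}
Let $X,\tilde X$ be independent cycles. The linear maps that preserve the law of $X-\tilde X$ form a compact group, which therefore preserves a positive definite quadratic form. The group contains $g$, the permutations of the $n$ observations, and the sign change of any one observation. So the form is $\sum_tx_t'Cx_t$ for some $C$. After a change of coordinates in $\R^n$, we may take $C=I$, so that $g$ is orthogonal.

Let $F^*(\mathrm dx)\propto e^{-\|x\|^2/2}F(\mathrm dx)$. Then $g$ preserves $(F^*)^{\otimes n}$, and $\Lambda(y)=\ln\int e^{y'x}F^*(\mathrm dx)$ is smooth on $\R^n$. Invariance reads
\[
\sum_t\Lambda(s_t)=\sum_t\Lambda(y_t),\qquad y_t=\sum_hG_h's_{t-h}.
\]
Differentiating in $s_0$ and $s_{-k}$, with $k\neq0$ modulo $n$, gives $\sum_tG_t\nabla^2\Lambda(y_t)G_{t+k}'=0$. The $y_t$ vary freely because $g$ is invertible. Hence
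\[
G_hAG_l'=0\quad\text{for all $h\ne l$ and all $A=\nabla^2\Lambda(y)-\nabla^2\Lambda(0)$.}
\]
Summing over $l\ne h$ gives $G_hA=G_hAG_h'$. This matrix is symmetric, so $G_hA=AG_h'$. It follows that $G_lG_hA=G_lAG_h'=0$ for $l\ne h$.

The ranges of the matrices $A$ span $\R^n$. If not, there is $v\ne0$ such that $\nabla^2\Lambda(y)v$ does not depend on $y$. Let $z=v'x$, and complete it to a coordinate system by linear forms $w\in\R^{n-1}$ that are uncorrelated with $z$ under $F^*$. In the corresponding coordinates, the mixed second derivatives of $\Lambda$ vanish and the second derivative in the direction $v$ is constant. So under $F^*$, $z$ is normal and independent of $w$. Multiplying back by $e^{\|x\|^2/2}$ shows that, under $F$, the density of $z$ given $w$ is proportional to $\exp\{-\lambda z^2/2+z(\beta'w+\beta_0)\}$. Here $\lambda>0$ because $F$ is finite. Then $z-\beta'w/\lambda$ is independent of $w$ under $F$, so $F$ is coprime, a contradiction.

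Therefore $G_lG_h=0$ for $l\ne h$, and the $G_h$ are complementary projections. Finally, $\eta_t$ has the law of $(gX)_0=\sum_hG_hX_h$. So $(G_h\eta_t)_h$ has the law of $(G_hX_h)_h$, whose entries are independent.
\end{proof}

\begin{proof}[Proof of the theorem]
Realize batches $0$ and $1$ as initial segments of two infinite samples, so that $Q_0$ and $Q_1$ converge weakly to $Q$ almost surely. On this event, $a_1(0)\le d(Q_1,Q_0)\to0$.

Suppose that $a_1(u)\to0$ along a subsequence. By convergence of types, some $g\in\cG$ with $\delta(g)=\omega^u$ preserves $Q$. By Lemma \ref{le:sym} and \eqref{eq:det}, $u\equiv\sum_hh\rank G_h$ modulo $n$. The ranks have a common divisor greater than one, which also divides $n$. So $\gcd(u,n)>1$.

It follows that $\Pr(\gcd(U_1,n)=1)\to0$, and hence $\E[1-J/B]\to0$. Along subsequences with bounded $B$, we have $J=B$ with probability tending to one, and the test then rejects because $p_n^B\le\alpha$. Along subsequences with $B\to\infty$, we have $J/B\to^p1$, while the critical value divided by $B$ tends to $p_n<1$.
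\end{proof}

\subsection{Theorem \ref{th:imp} (Impossibility)}

\subsubsection*{Reduction to a merging property}

Write a data set as $x=(x_1,\dots,x_n)$, where the row $x_j\in\R^T$ lists the values of coordinate $j$. Let $H$ be the group of permutations of the $T$ dates. Its real group algebra $\cA=\R[H]$ acts on $\R^T$, so $k\times k$ matrices with entries in $\cA$ act linearly on the first $k$ rows of $x$. An invertible matrix $\gamma$ is understood to leave the other rows unchanged. It acts on functions by
\[
(L_\gamma f)(x)=f(\gamma^{-1}x).
\]
This action is isometric on $L^\infty$ and extends to distributions. For a set $V$ of rows and $\tau\in H$, let $\tau_V$ be the diagonal matrix with $\tau$ in the positions in $V$ and $1$ elsewhere.

\begin{proposition}[Merging]\label{pr:merge}
Let $k\le n$, and let $V,W\subset\{2,\dots,k\}$ be disjoint, nonempty and of equal size. Let $f\in L^\infty$ satisfy
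\begin{equation}\label{eq:hyp}
\sum_{\tau,\tau'\in H}L_{\tau_V}L_{\tau'_W}L_\theta f=0
\end{equation}
for all $\theta$ in a neighborhood of the identity in $GL_k(\R)$. Then $\sum_{\tau\in H}L_{\tau_W}f=0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:imp} from Proposition \ref{pr:merge}]
For a partition $\cP$ of the rows, let $A_\cP$ be the average of $L_\pi$ over the diagonal matrices $\pi\in H^n$ that are constant on each block. Call $f\in L^\infty$ \emph{$\cP$-null} if $A_\cP L_\theta f=0$ for all $\theta\in GL_n(\R)$ near the identity.

Let $f(x)=\psi_T(\Theta_0x)-\alpha$. For $\theta$ near the identity and smooth compactly supported densities $p_j$,
\[
\int(L_\theta f)(x)\prod_{j,t}p_j(x_{jt})\,\mathrm dx=0.
\]
Take $p_j\propto\sum_tc_{jt}q_{jt}$, with $c_{jt}>0$ and with smooth compactly supported densities $q_{jt}$. After clearing the normalization, the integral is a polynomial in the $c_{jt}$. The coefficient of $\prod_{j,t}c_{jt}$ shows that the average of $L_\pi L_\theta f$ over all $\pi\in H^n$ is orthogonal to $\prod_{j,t}q_{jt}(x_{jt})$. This average therefore vanishes almost everywhere. So $f$ is null for the partition into singletons.

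Next, suppose that $f$ is $\cP$-null and that $\cP$ has distinct blocks $V_0,V,W$ with $|V|=|W|$. Let $\cP'$ merge $V_0$ and $V$, and let $\cP''$ merge all three. Number the rows so that $V_0\cup V\cup W=\{1,\dots,k\}$ and $1\in V_0$. The operator $A_{\cP''}$ commutes with $L_\theta$ for $\theta\in GL_k(\R)$, and
\[
\sum_{\tau,\tau'}L_{\tau_V}L_{\tau'_W}A_{\cP''}=|H|^2A_\cP,\qquad
\sum_\tau L_{\tau_W}A_{\cP''}=|H|A_{\cP'}.
\]
Proposition \ref{pr:merge}, applied to $A_{\cP''}f$, gives $A_{\cP'}f=0$. The same holds for $L_\theta f$ with $\theta\in GL_n(\R)$ near the identity, since these functions are also $\cP$-null. So $f$ is $\cP'$-null.

Every partition whose block sizes have greatest common divisor one is reached from the singletons by such merges. Working backward, if two blocks have sizes $c>b$, split the larger one into sizes $c-b$ and $b$. This preserves the greatest common divisor. The process stops when all sizes are equal, and hence equal to one.

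Thus $A_\cP f=0$ almost everywhere for the partition $\cP$ in the theorem. Under $F$, the law of $x=\Theta_0^{-1}(\eta_1,\dots,\eta_T)$ is absolutely continuous and invariant under separate permutations of the dates in each block. So $\E_F\psi_T-\alpha=\E f(x)=\E A_\cP f(x)=0$.
\end{proof}

\subsubsection*{Three lemmas}

In the rest of this subsection, matrices are $k\times k$, where $k\ge3$, and have entries in $\cA$. For $i\ne j$ and $a\in\cA$, $E_{ij}a$ is the matrix with $a$ in position $(i,j)$ and zeros elsewhere. Define the first-order differential operator
\[
\partial_X=\frac{\mathrm d}{\mathrm ds}L_{\exp(sX)}\Big|_{s=0},
\]
acting on distributions. It is linear in $X$, and
\[
[\partial_X,\partial_Y]=\partial_{[X,Y]},\qquad L_\gamma\partial_XL_\gamma^{-1}=\partial_{\gamma X\gamma^{-1}}.
\]
Let $\cU$ be the unital algebra generated by the $\partial_X$. Boundedness of the test enters only through the first lemma.

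\begin{lemma}\label{le:bdd}
Let $X_1,\dots,X_p$ commute, let $D=\partial_{X_1}\cdots\partial_{X_p}$, and let $f\in L^\infty$. If $D^Nf=0$ for some $N\ge1$, then $Df=0$.
\end{lemma}

\begin{proof}
If $f_1$ is bounded and $\partial_X^2f_1=0$, then $L_{\exp(sX)}f_1=f_1+s\,\partial_Xf_1$. The left side is bounded uniformly in $s$, so $\partial_Xf_1=0$.

Now replace $f$ by $\int\chi(s)L_{\exp(\sum s_lX_l)}f\,\mathrm ds$, with $\chi$ smooth and compactly supported. This function is still annihilated by $D^N$, and every monomial in the $\partial_{X_l}$ maps it to a bounded function. The first observation then lowers each exponent to one. Let $\chi$ tend to a point mass at zero.
\end{proof}

Let $\cN$ be the space of functions $f$ such that
\[
Df\in L^\infty\quad\text{and}\quad\sum_{\tau,\tau'}L_{\tau_V}L_{\tau'_W}Df=0
\]
for every product $D$, possibly empty, of operators $\partial_X$ with $X$ a \emph{real} matrix. If $f$ satisfies \eqref{eq:hyp}, then $\int\chi(\theta)L_\theta f\,\mathrm d\theta\in\cN$ for smooth $\chi$ supported near the identity. These functions approximate $f$ as distributions. It thus suffices to prove Proposition \ref{pr:merge} for $f\in\cN$. \medskip

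I treat all of $\cN$ at once, by working with linear maps from $\cN$ to distributions. Let $\iota$ be the inclusion map. The operators in $\cU$ and the $L_\gamma$ act on these maps by composition on the left. For real $X$, the operator $\partial_X$ preserves $\cN$, so it also acts by composition on the right, and $\iota\partial_X=\partial_X\iota$. The left and right actions commute. \medskip

A \emph{module} is a vector space of such maps that is stable under $\cU$ on the left and under real $\partial_X$ on the right. For a set $\Pi\subset H^k$ of diagonal matrices, the spaces
\[
M=\cU\iota,\qquad M_\Pi=\sum_{\pi\in\Pi}L_\pi M
\]
are modules. An operator is \emph{locally nilpotent} on a space if each element is annihilated by some power of it. I will use the following fact.

\begin{quote}
$(\ast)$ Let $D$ be a product of operators $\partial_{E_{ij}a}$ with the same $(i,j)$. In a module, or in a quotient of two modules, the elements annihilated by a power of $D$ form a submodule.
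\end{quote}

Indeed, $(E_{ij}a)^2=0$, so repeated commutators with $\partial_{E_{ij}a}$ eventually annihilate any given $D'\in\cU$. The factors of $D$ commute, so there is $q$ with $D^{N+q}D'\in\cU D^N$ for all $N$. Stability on the right is immediate. \medskip

The dichotomy in the next lemma is a standard device for Lie algebra modules \citep[see][]{fernando1990}. What matters here is that the right action makes it the same for all positions $(i,j)$. A \emph{difference} is an element $\sigma-\tau\in\cA$ with $\sigma,\tau\in H$.

\begin{lemma}\label{le:chain}
$M_\Pi$ has a finite chain of submodules, from $0$ to $M_\Pi$, with the following property. For each successive quotient $\mathcal Q\neq0$, there are $\pi\in\Pi$ and a set $\cZ$ of differences such that:
\begin{enumerate}
\item[(a)] for all $i\ne j$ and every difference $a$, the operator $\partial_{E_{ij}a}$ is locally nilpotent on $\mathcal Q$ if $\pi_i^{-1}a\pi_j\in\cZ$, and is injective on $\mathcal Q$ otherwise;
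\item[(b)] $K_{\mathcal Q}=\{\sigma\in H:1-\sigma\in\cZ\}$ is a subgroup of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the modules $L_\pi M$ one at a time. Each successive quotient is the image under $L_\pi$ of $M/M'$, for some submodule $M'$. Since $\pi^{-1}(E_{ij}a)\pi=E_{ij}\pi_i^{-1}a\pi_j$, it suffices to treat $M/M'$, with $\pi$ the identity.

Go through the finitely many commuting operators $D=\partial_{E_{12}a}$, with $a$ a difference. For each of them, refine every current quotient by the submodule given by $(\ast)$. Then $D$ is locally nilpotent on the submodule and injective on the quotient by it. An earlier operator keeps its status on both pieces. For injectivity on the quotient, note that if $D_1$ is injective and commutes with $D$, then $D^ND_1v=0$ implies $D^Nv=0$. This gives (a) for $(i,j)=(1,2)$ and defines $\cZ$.

Each resulting quotient has the form $\mathcal Q=\mathcal J_1/\mathcal J_2$, where $\mathcal J_l=\{D\in\cU:D\iota\in M_l\}$ for submodules $M_2\subset M_1\subset M$. For real $X$, we have $[\partial_X,D]\iota=\partial_XD\iota-D\iota\partial_X$. So $\mathcal J_l$ is stable under $D\mapsto[\partial_X,D]$. This map also preserves the finite-dimensional span of the products of at most $q$ generators, for each $q$. Exponentiating, $\mathcal J_l$ is stable under $D\mapsto L_\theta DL_\theta^{-1}$ for all $\theta\in SL_k(\R)$. This conjugation induces a linear bijection of $\mathcal Q$ that intertwines $\partial_Y$ with $\partial_{\theta Y\theta^{-1}}$. Since $k\ge3$, some $\theta\in SL_k(\R)$ conjugates $E_{12}a$ to $E_{ij}a$. This proves (a).

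For (b), clearly $1\in K_{\mathcal Q}$. Let $\sigma,\tau\in K_{\mathcal Q}$, and set
\[
D_1=\partial_{E_{12}(1-\sigma)},\qquad D_2=\partial_{E_{23}(1-\tau)},\qquad D_3=[D_1,D_2]=\partial_{E_{13}(1-\sigma)(1-\tau)}.
\]
The operator $D_3$ commutes with $D_1$ and $D_2$. Take $v\ne0$ with $D_1v=0$. Then $N!\,D_3^Nv=D_1^ND_2^Nv$, which is zero for large $N$. Since
\[
1-\sigma\tau=(1-\sigma)+(1-\tau)-(1-\sigma)(1-\tau),
\]
the operator $\partial_{E_{13}(1-\sigma\tau)}$ is a sum of commuting operators, each of which has a power that annihilates $v$. It is therefore not injective, and $\sigma\tau\in K_{\mathcal Q}$. As $H$ is finite, $K_{\mathcal Q}$ is a subgroup.
\end{proof}

For a subgroup $K\subset H$ and $i\ne j$, let
\[
R^K_{ij}=\prod_{\sigma\in K,\ \tau\notin K}\partial_{E_{ij}(\sigma-\tau)},
\]
where an empty product is the identity. For $\pi\in K^k$, the map $a\mapsto\pi_ia\pi_j^{-1}$ permutes the factors. So $R^K_{ij}$ commutes with $L_\pi$.

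\begin{lemma}\label{le:tors}
The set $\cT$ of elements of $M_{K^k}$ that are annihilated by a power of $R^K_{ij}$ does not depend on $(i,j)$. It is a submodule, and it is stable under $L_\pi$ for $\pi\in K^k$. Any element of $M_{K^k}$ that is annihilated by a power of $R^K_{i1}R^K_{j1}$, with $i,j\neq1$, belongs to $\cT$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:chain} with $\Pi=K^k$. On a successive quotient, $R^K_{ij}$ is locally nilpotent if $\cZ$ contains some $\sigma-\tau$ with $\sigma\in K$ and $\tau\notin K$. Otherwise it is injective. This alternative does not depend on $(i,j)$.

Let $v\ne0$ be annihilated by a power of $R^K_{ij}$, and consider the first term of the chain that contains $v$. On the corresponding quotient $R^K_{ij}$ is not injective, so every $R^K_{i'j'}$ is locally nilpotent there. A power of $R^K_{i'j'}$ thus moves $v$ into the preceding term. By $(\ast)$, the result is still annihilated by a power of $R^K_{ij}$. By induction along the chain, a power of $R^K_{i'j'}$ annihilates $v$.

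The stability claims follow from $(\ast)$ and from commutation with $L_\pi$. Finally, $R^K_{i1}$ and $R^K_{j1}$ commute. If $(R^K_{i1}R^K_{j1})^Nv=0$, then $(R^K_{j1})^Nv\in\cT$, so a higher power of $R^K_{j1}$ annihilates $v$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{pr:merge}}

\begin{proof}
Let $E$ be any of the matrices $E_{ij}$ or $E_{ji}$ with $i\in V$ and $j\in W$. For $\tau\in H$, set $\xi_\tau=\partial_{\tau_WE\tau_W^{-1}}$. This equals $\partial_{E_{ij}\tau^{-1}}$ in the first case and $\partial_{E_{ji}\tau}$ in the second. For fixed $E$, the $\xi_\tau$ commute. For nonempty $S\subset H$, define
\[
g_S=\sum_{\sigma\in S}L_{\sigma_W}\iota,\qquad R_S=\prod_{\sigma\in S,\ \tau\notin S}(\xi_\sigma-\xi_\tau).
\]
I prove by induction on $|S|$ that
\begin{equation}\label{eq:claim}
R_Sg_S=0\quad\text{for every such $E$.}
\end{equation}
For $S=H$ this reads $g_H=0$, which is the proposition. Since $g_S$ maps $\cN$ into $L^\infty$, Lemma \ref{le:bdd} shows that it is enough to annihilate $g_S$ by a power of $R_S$. Assume that \eqref{eq:claim} holds for all sets with fewer elements than $S$. \medskip

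\noindent\emph{Step 1: for all $\sigma,\sigma'\in S$,}
\begin{equation}\label{eq:step1}
(\xi_\sigma-\xi_{\sigma'})R_Sg_S=0.
\end{equation}
This is trivial if $|S|=1$. Otherwise, by induction, $R_{S'}R_{S''}$ annihilates $g_S=g_{S'}+g_{S''}$ for each partition of $S$ into two nonempty sets. Regard the $\xi_\tau$ as complex variables. At a point where $(\xi_\sigma-\xi_{\sigma'})R_S\ne0$, the partition with $S'=\{\tau\in S:\xi_\tau=\xi_\sigma\}$ has $R_{S'}R_{S''}\ne0$. By Hilbert's Nullstellensatz, a power of $(\xi_\sigma-\xi_{\sigma'})R_S$ lies in the ideal generated by the products $R_{S'}R_{S''}$, and so annihilates $g_S$. Lemma \ref{le:bdd} gives \eqref{eq:step1}. \medskip

\noindent\emph{Step 2: reduction to subgroups.}
Suppose that, for some $E$, no power of $R_S$ annihilates $g_S$. Apply Lemma \ref{le:chain} with $\Pi=\{\sigma_W:\sigma\in S\}$. The first term of the chain that contains $R_S^Ng_S$ is the same for all large $N$. Let $\mathcal Q$ be the corresponding quotient, with $\pi=\sigma_W$.

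For large $N$, the class of $R_S^Ng_S$ in $\mathcal Q$ is annihilated by no power of $R_S$. By \eqref{eq:step1}, it is annihilated by $\xi_\sigma-\xi_{\sigma'}$ for all $\sigma'\in S$. So $\xi_\sigma-\xi_\tau$ is locally nilpotent on $\mathcal Q$ exactly when $\tau\in S$. By Lemma \ref{le:chain}(a), it is locally nilpotent exactly when $1-\tau^{-1}\sigma\in\cZ$ (for $E=E_{ij}$) or $1-\sigma^{-1}\tau\in\cZ$ (for $E=E_{ji}$). In both cases $S=\sigma K$ for the subgroup $K=K_{\mathcal Q}$.

Since $R_{\sigma K}g_{\sigma K}=L_{\sigma_W}R_Kg_K$, it remains to prove \eqref{eq:claim} when $S=K$ is a subgroup. In that case $R_K$ is $R^K_{ij}$ or $R^K_{ji}$. With $\cT$ as in Lemma \ref{le:tors}, the goal is to show that $g_K\in\cT$. \medskip

\noindent\emph{Step 3: $L_{\sigma_V}L_{\sigma_W}^{-1}g_K-g_K\in\cT$ for all $\sigma\in K$.}
Fix $i\in V$ and $j\in W$. Let $I_K$ be the span of the differences of elements of $K$. It is an ideal of $\R[K]$. The element $\epsilon=1-|K|^{-1}\sum_{\sigma\in K}\sigma$ belongs to $I_K$, commutes with $K$, and satisfies $\epsilon a=a$ for $a\in I_K$.

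By \eqref{eq:step1}, both $\partial_{E_{ij}a}g_K$ and $\partial_{E_{ji}a}g_K$ lie in $\cT$ for $a\in I_K$. By Lemma \ref{le:tors}, a power of $R^K_{i1}$ annihilates $\partial_{E_{ij}a}g_K$. The operator $R^K_{i1}$ commutes with $L_{I+sE_{ij}a}$, and $I+sE_{ij}a=\exp(sE_{ij}a)$. Integrating over $s\in[0,1]$ and applying Lemma \ref{le:bdd} gives the first identity below. The second is symmetric:
\begin{equation}\label{eq:shear}
R^K_{i1}(L_{I+E_{ij}a}-1)g_K=0,\qquad R^K_{j1}(L_{I+E_{ji}a}-1)g_K=0\qquad(a\in I_K).
\end{equation}

Let $\gamma=\sigma_{\{i\}}\sigma_{\{j\}}^{-1}$. For every real $s\ne0$, direct multiplication in rows and columns $i,j$ gives the following version of Whitehead's factorization \citep[see][]{milnor1971}:
\[
\gamma=u_1u_2u_3u_4=
\begin{pmatrix}1&s\epsilon\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\ \frac{\sigma-1}{s}&1\end{pmatrix}
\begin{pmatrix}1&-s\sigma^{-1}\epsilon\\0&1\end{pmatrix}
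\begin{pmatrix}1&0\\-\frac{\sigma(\sigma-1)}{s}&1\end{pmatrix}.
\]
All off-diagonal entries are in $I_K$. For $a,b\in\cA$, put
\[
\rho(a,b)=\prod_{\sigma'\in K,\ \tau\notin K}\partial_{(E_{i1}a+E_{j1}b)(\sigma'-\tau)}.
\]
These are polynomials in the commuting operators $\partial_{E_{i1}\tau}$ and $\partial_{E_{j1}\tau}$, $\tau\in H$. They satisfy $\rho(\sigma,0)=\rho(1,0)=R^K_{i1}$ and $\rho(0,\sigma^{-1})=\rho(0,1)=R^K_{j1}$. If $u$ acts only in rows $i,j$, then conjugating $\rho(a,b)$ by $L_u$ replaces the column $(a,b)'$ by $u(a,b)'$. Now write
\[
L_\gamma-1=\sum_{l=1}^4L_{u_1\cdots u_{l-1}}(L_{u_l}-1).
\]
By \eqref{eq:shear}, the four terms applied to $g_K$ are annihilated, respectively, by the four commuting factors of
\begin{equation}\label{eq:four}
R^K_{i1}\cdot\rho(s\epsilon,1)\cdot\rho\big(\sigma,s^{-1}(\sigma-1)\big)\cdot R^K_{j1}.
\end{equation}
So \eqref{eq:four} annihilates $(L_\gamma-1)g_K$ for every $s\ne0$.

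Regard the commuting operators again as complex variables, and take a point where $R^K_{i1}R^K_{j1}\ne0$. The second factor of \eqref{eq:four} is a polynomial in $s$ with constant term $R^K_{j1}$. The third is a polynomial in $1/s$ with constant term $R^K_{i1}$. Hence \eqref{eq:four} is nonzero at this point for some real $s$. By the Nullstellensatz, a power of $R^K_{i1}R^K_{j1}$ annihilates $(L_\gamma-1)g_K$. This element lies in $M_{K^k}$, so it belongs to $\cT$ by Lemma \ref{le:tors}.

Since $|V|=|W|$, the matrix $\sigma_V\sigma_W^{-1}$ is a product of such matrices $\gamma$, one for each pair in a matching of $V$ with $W$. Each $L_\gamma$ preserves $\cT$, and Step 3 follows. \medskip

\noindent\emph{Step 4: $\sum_{\sigma\in K}L_{\sigma_V}g_K\in\cT$.}
Fix $i\in V$ and $j\in W$, and set $y_\tau=\partial_{E_{i1}\tau}$ and $z_\tau=\partial_{E_{j1}\tau}$. These operators commute. The definition of $\cN$, with $D=\partial_{E_{i1}}^p\partial_{E_{j1}}^q$, gives
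\begin{equation}\label{eq:moments}
\sum_{\tau,\tau'\in H}y_\tau^pz_{\tau'}^q\,L_{\tau_V}L_{\tau'_W}\iota=0\qquad(p,q\ge0).
\end{equation}
The resultant of the polynomials $A_1(w)=\prod_{\sigma\in K}(w-y_\sigma)$ and $A_2(w)=\prod_{\tau\notin K}(w-y_\tau)$ is $R^K_{i1}$. So $R^K_{i1}=B_1A_1+B_2A_2$, for polynomials $B_1,B_2$ in $w$ whose coefficients are polynomials in the $y_\tau$. The polynomial $B_2A_2$ takes the value $R^K_{i1}$ at $w=y_\sigma$ for $\sigma\in K$, and the value $0$ at $w=y_\tau$ for $\tau\notin K$. Construct the analogous polynomial for the $z_\tau$. Combining the equations \eqref{eq:moments} with the coefficients of these two polynomials yields
\[
R^K_{i1}R^K_{j1}\sum_{\sigma,\sigma'\in K}L_{\sigma_V}L_{\sigma'_W}\iota=0.
\]
Lemma \ref{le:tors} gives Step 4. \medskip

Finally, $L_{\sigma_W}^{-1}g_K=g_K$ for $\sigma\in K$. Summing Step 3 over $\sigma\in K$ and using Step 4 gives $|K|g_K\in\cT$. This completes the induction.
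\end{proof}

\section*{Appendix B: Additional results}

\subsection*{Proposition \ref{pr:ex}}

\begin{proof}
Suppose that $P\eta_t$ and $(I-P)\eta_t$ are independent for a projection $P$ of rank $r$, with $0<r<n$.

(i) The Darmois--Skitovich theorem states that if two linear forms in finitely many independent variables are independent, then any variable that enters both is normal or constant. Applied to linear forms in $P\eta_t$ and $(I-P)\eta_t$, it shows that each $a_k$ lies in the range or in the kernel of $P$. These subspaces contain at most $r$ and $n-r$ of the $a_k$. This contradicts $q>n$.

(ii) There would be unit vectors $a,b$ such that $v_ta'\varepsilon_t$ and $v_tb'\varepsilon_t$ are independent. Their covariance is zero, so $a'b=0$. If $\kappa_j\ge0$ denotes the excess kurtosis of shock $j$, the covariance of their squares is then
\[
\operatorname{Var}(v_t^2)+\E[v_t^4]\sum_j\kappa_ja_j^2b_j^2>0,
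\]
a contradiction.
\end{proof}

\subsection*{Proposition \ref{pr:zero}}

\begin{proof}
(i) Exchange the two values of source $j$ within every pair of batch $b$. This preserves the law of the batch and the sums $S_a$. It replaces $D_a$ by $(I-2P_j)D_a$. Since $\ell(I-2P_j)=\ell$ and $\det(I-2P_j)=-1$, the statistic $\Delta_b(\ell)$ changes sign. So it is symmetrically distributed, and the batches are independent.

(ii) Write $D=\Theta\zeta$. The same exchange shows that $\E[\zeta_j\zeta_kf(S)]=0$ for $j\ne k$ and bounded $f$. So the matrix that defines $\Delta_b(\ell)$ converges to $\Theta\diag(\ell\Theta)\Psi$, where $\Psi_{jl}=\E[\zeta_j^2f_l(S)]$. It remains to choose $f$ so that $\Psi$ is invertible.

If no choice of sines and cosines does this, there is a real vector $c\ne0$ such that $\sum_jc_j\E[\zeta_j^2e^{i\vec sS}]=0$ for all $\vec s$. Near the origin, the left side equals
\[
-2\varphi(\vec s)^2\sum_jc_j(\ln\varphi_{\varepsilon_j})''(\vec s\Theta_{\cdot j}).
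\]
The arguments $\vec s\Theta_{\cdot j}$ vary freely. So whenever $c_j\ne0$, the function $\ln\varphi_{\varepsilon_j}$ is quadratic near zero and source $j$ is normal. There is then exactly one such $j$. Evaluating at $\vec s=0$ shows that its variance is zero, a contradiction.
\end{proof}

\end{document}
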